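# On resonance in the alternating block Kaczmarz method with cyclic sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating randomized block Kaczmarz (ARBK) method of Wu, Zhou, and Tian solves a consistent matrix equation $AXB=F$ by partitioning the rows and columns once and sampling blocks afresh at every step. We ask whether the sampling can be replaced by cyclic sweeps, for $s$ row blocks, $s$ column blocks, and a zero initial guess. We construct equations on which the squared relative error grows to order at least $s^{3/2}$ before it decays, for every partition into equal blocks and every sweep order. The exponent is optimal. If the two sweep orders are shuffled once, independently, then the mean square relative error at every step is $O(s^{3/2}\log^3 s)$ for every consistent equation. For a prescribed order the sharp growth is of order $s^2$, and it occurs with perfectly conditioned coefficient matrices.

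**Key words.** linear matrix equation, block Kaczmarz method, cyclic ordering, transient growth, lower bound

## 1. Introduction

Tensor-product surface fitting and image restoration lead to the matrix equation

$$AXB=F,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{p\times q}$, and $F\in\mathbb R^{m\times q}$. We assume that (1.1) is consistent and $F\neq0$, and we write $X^*=A^\dagger FB^\dagger$.

Row-action methods solve (1.1) without forming a Kronecker product. In the global block Kaczmarz method [9] and the cyclic method of [13], the error never increases. Xing, Bao, and Li [15] instead alternate between Kaczmarz steps for $AY=F$ and for $XB=Y$, much as in the interlaced method for factorized systems [7]. They first state these steps with cyclic indices, but their error bound is for random indices. The ARBK method of Wu, Zhou, and Tian [14] is the block extension. It uses randomness twice, in the partition of Needell and Tropp [8] and in the choice of a block at each step.

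For a single linear system, the second use is often dropped. Cyclic sweeps may be slow [10, 11, 16], but they never increase the error. One initial shuffle gives linear convergence [5, 10], and on Gaussian data it even outperforms independent sampling [4]. It is therefore natural to ask whether the theorem of [14] extends to cyclic sweeps through its random partition, or through some well-chosen partition.

We show that it does not, and we determine the exponent of the resulting error growth. Let there be $s\ge2$ blocks on each side, start from zero, and put $\mathrm{RSE}_k=\|X^{(k)}-X^*\|_F/\|X^*\|_F$. The worst case of $\sup_kE[\mathrm{RSE}_k^2]$ over all equations and partitions is as follows.

| Index selection | Worst case | Reference |
|---|---|---|
| independent sampling | at most $5$ | Proposition 2.3 |
| cyclic, shuffled once | $\Omega(s^{3/2})$ and $O(s^{3/2}\log^3s)$ | Theorems 3.5, 4.3 |
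| cyclic, best law of the orders for the given equation | $\Omega(s^{3/2})$ and $O(s^{3/2}\log^3s)$ | Theorems 3.5, 4.3 |
| cyclic, prescribed orders | $\Theta(s^2)$ | Theorem 3.5, Example 4.1 |

The cause is resonance. A cyclic sweep can rotate the error while barely damping it, and the row iteration can drive the column iteration at its natural frequency. Our main example resonates in every order.

The examples build on two families known to slow down cyclic methods: the equally spaced planar rows in [10] and the highly correlated rows behind the construction of Sun and Ye [11]. Ariq and Wiest [1] find the worst transient of a one-way coupled linear iteration in terms of the norm of the coupling and the contraction gap. Our bounds depend only on the number of blocks. We know of no earlier bounds on the transient error of the cyclic alternating method.

Section 2 describes the method and its error recursion. Section 3 proves the upper bounds, Section 4 gives the extremal examples, and Section 5 concludes.

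We use $M^\dagger$, $\sigma_{\max}(M)$, and $\sigma_{\min}(M)$ for the pseudoinverse and the extreme nonzero singular values of $M$, and $M_{U,:}$ and $M_{:,V}$ for its submatrices. Matrices regarded as vectors carry the Frobenius inner product, and operators carry the induced norm. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Finally, $\oint$ denotes integration over $z=e^{\mathrm i\omega}$, $-\pi<\omega\le\pi$, with respect to $d\omega/2\pi$.

## 2. The ARBK method and its cyclic variants

### 2.1. The ARBK method

Let $U_1,\dots,U_s$ partition the row indices of $A$, and let $V_1,\dots,V_s$ partition the column indices of $B$. From $X^{(0)}=0$ and $Y^{(0)}=0$, compute

$$
\begin{aligned}
Y^{(k+1)}&=Y^{(k)}+A_{U_{i_k},:}^\dagger\big(F_{U_{i_k},:}-A_{U_{i_k},:}Y^{(k)}\big),\\
X^{(k+1)}&=X^{(k)}+\big(Y^{(k+1)}_{:,V_{j_k}}-X^{(k)}B_{:,V_{j_k}}\big)B_{:,V_{j_k}}^\dagger .
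\end{aligned}\tag{2.1}
$$

In ARBK, all the indices $i_k,j_k$ are independent and uniform.

**Theorem 2.1** ([14, Theorem 3.1]). *Suppose that the eigenvalues of each $A_{U_i,:}A_{U_i,:}^T$ are at most $\beta_A$, and that those of each $B_{:,V_j}^TB_{:,V_j}$ lie in $[\alpha_B,\beta_B]$ with $\alpha_B>0$. Then ARBK satisfies*

$$E[\mathrm{RSE}_{k+1}^2]\le\widetilde\gamma^{\,k+1}+\frac{\sigma_{\max}^2(B)}{s\alpha_B}\sum_{l=0}^k\widehat\gamma^{\,l+1}\widetilde\gamma^{\,k-l},\tag{2.2}$$

*where $\widehat\gamma=1-\sigma_{\min}^2(A)/(s\beta_A)$ and $\widetilde\gamma=1-\sigma_{\min}^2(B)/(s\beta_B)$.*

### 2.2. How to order the blocks

**Definition 2.2.** Iteration (2.1) is *cyclic* if $i_{ls+i-1}=\pi_1(i)$ and $j_{ls+i-1}=\pi_2(i)$ for $l\ge0$ and $1\le i\le s$, where $\pi_1,\pi_2$ are permutations. It is *shuffled once* if $\pi_1,\pi_2$ are independent and uniformly random.

Suppose that $s$ divides $m$ and $q$, and that the two random partitions of [14] are drawn independently and swept in their natural order. Conditionally on the unordered partitions, this iteration is shuffled once.

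### 2.3. The error recursion

Define orthogonal projections on $\mathbb C^{n\times p}$ by

$$P_iZ=A_{U_i,:}^\dagger A_{U_i,:}Z,\qquad Q_jZ=ZB_{:,V_j}B_{:,V_j}^\dagger .$$

Every $P_i$ commutes with every $Q_j$. Let $\widehat X$ be any solution of (1.1). By induction, $Y^{(k)}=(\widehat X-g_k)B$ and $X^{(k)}=\widehat X-d_k$, where $g_0=d_0=\widehat X$ and

$$g_{k+1}=(I-P_{i_k})g_k,\qquad d_{k+1}=(I-Q_{j_k})d_k+Q_{j_k}g_{k+1}.\tag{2.3}$$

With $u_k=P_{i_k}g_k$ and $h_k=d_k-g_k$, this gives $h_0=0$ and

$$h_{k+1}=(I-Q_{j_k})(h_k+u_k),\qquad\sum_k\|u_k\|^2\le\|g_0\|^2,\qquad\|d_{k+1}\|^2\le\|d_k\|^2+\|g_0\|^2.\tag{2.4}$$

We take $\widehat X=X^*$ unless stated otherwise. The following estimate serves as a baseline.

**Proposition 2.3.** *If the $i_k$ are independent and uniform, and the sequence $(j_k)$ is independent of them, then $E[\mathrm{RSE}_k^2]\le5$ for all $k$.*

*Proof.* Condition on $(j_k)$. Put $T_l=(I-Q_{j_{k-1}})\cdots(I-Q_{j_l})$ and $\bar P=s^{-1}\sum_iP_i$. Define $M_k=I$ and $M_l=T_l\bar P+M_{l+1}(I-\bar P)$ for $l<k$. On each eigenspace of $\bar P$, the operator $M_l$ is a convex combination of contractions, so $\|M_l\|\le1$. Telescoping gives

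$$d_k=g_k+\sum_{l<k}T_lu_l=M_0g_0+\sum_{l<k}(T_l-M_{l+1})(u_l-\bar Pg_l).$$

The last summands are martingale differences. Hence $E\|d_k\|^2\le\|g_0\|^2+4\sum_lE\|u_l\|^2\le5\|g_0\|^2$. ∎

## 3. Error analysis of the cyclic method

We first set up the algebra of one sweep, then prove four lemmas, and then derive the upper bounds.

We work in $\mathcal H=\{A^TZB^T:Z\in\mathbb C^{m\times q}\}$, which contains $X^*$ and is invariant under all the projections. Let $S$ and $T$ be the products of the factors $I-P_i$ and $I-Q_j$, respectively, over one sweep. If $\|Sx\|=\|x\|$, then all $P_ix$ vanish, so $x=0$. Thus $\|S\|<1$, and likewise $\|T\|<1$. In particular, the cyclic method converges.

The next constructions are stated for the rows and apply equally to the columns. Encode the order by distinct times $\xi_1,\dots,\xi_s\in(0,1)$, with blocks visited in increasing time. Independent uniform times give a uniformly random order. On $\mathcal K=\bigoplus_i\operatorname{ran}P_i$, define $\Sigma y=\sum_iy_i$, so that $\Sigma^*x=(P_ix)_i$. For $|z|\le1$, $z\ne1$, put

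$$(\Lambda(z)y)_i=P_i\sum_jK_z(\xi_i,\xi_j)y_j,\qquad K_z(t,t')=\mathbf 1_{t'\le t}+\frac z{1-z}.$$

The corrections made in a sweep started at $x$ form the vector $Dx$, where $D=\Lambda(0)^{-1}\Sigma^*$. This is the classical Gauss–Seidel form of a Kaczmarz sweep [3]. We have $S=I-\Sigma D$ and $D^*D=I-S^*S$. Since $\Lambda(0)+\Lambda(0)^*=I+\Sigma^*\Sigma$,

$$2\operatorname{Re}\langle\Lambda(z)y,y\rangle=\|y\|^2+\frac{1-|z|^2}{|1-z|^2}\|\Sigma y\|^2.\tag{3.1}$$

Hence $N(z)=\Lambda(z)^{-1}$ exists and $\|N(z)\|\le2$. Expanding $\Lambda(z)D$ gives

$$D(I-zS)^{-1}=(1-z)^{-1}N(z)\Sigma^*.\tag{3.2}$$

For $|z|=1$, let $\mathcal P_S(z)$ be the operator Poisson kernel, that is, the Hermitian part of $2(I-zS)^{-1}-I$. Then

$$\langle\mathcal P_S(z)x,x\rangle=\|D(I-zS)^{-1}x\|^2,\qquad\oint\bar z^{\,l}\mathcal P_S=S^l\quad(l\ge0).\tag{3.3}$$

For a vector function $\phi$ and a measurable subset $\Omega$ of the circle, the Cauchy–Schwarz inequality gives

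$$\Big|\Big\langle\oint_\Omega\mathcal P_S\phi,x\Big\rangle\Big|^2\le\oint_\Omega\langle\mathcal P_S\phi,\phi\rangle\cdot\oint_\Omega\langle\mathcal P_Sx,x\rangle,\tag{3.4}$$

and the last factor is at most $\|x\|^2$.

The first lemma is a quantitative form of the known Ritt property of products of projections [2].

**Lemma 3.1.** *For every order, every $x\in\mathcal H$, and $|z|=1$, $z\neq1$, the following hold.*

*(a) $\|(I-S)(I-zS)^{-1}x\|^2\le4\|x\|^2+4s|1-z|\langle\mathcal P_S(z)x,x\rangle$.*

*(b) $\|(1-z)(I-zS)^{-1}\|\le2s+1$ and $\|(I-S)(I-zS)^{-1}\|\le2s+2$.*

*(c) If $x'=S^lx$ or $x'=(S^*)^lx$ with $l\ge1$, then $\langle\mathcal P_S(z)x',x'\rangle\lesssim s^4l^{-1}|1-z|^{-2}\|x\|^2$.*

*Proof.* Let $w=(I-zS)^{-1}x$, $u=Dw$, and $\varrho=|1-z|\,\|w\|$. Then

$$(1-z)w=x-z(I-S)w,\tag{3.5}$$

so $\|(I-S)w\|\le\|x\|+\varrho$. Also $|\langle(I-S)w,w\rangle|=|\langle u,\Lambda(0)u\rangle|\le s\|u\|^2$. Pairing (3.5) with $w$ yields

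$$\varrho^2\le\varrho\|x\|+s|1-z|\,\|u\|^2 .$$

Thus $\varrho^2\le\|x\|^2+2s|1-z|\,\|u\|^2$, which proves (a). By (3.3), $\|u\|^2\le2\|w\|\|x\|$, so $\varrho\le(2s+1)\|x\|$. This proves (b).

By the maximum principle, (b) holds inside the disc. There,

$$(I-S)(I-zS)^{-3}=\sum_{l\ge0}\binom{l+2}2z^l(I-S)S^l$$

has norm $\lesssim s^3|1-z|^{-2}$. Cauchy's formula on $|z|=l/(l+1)$ gives $\|(I-S)S^l\|\lesssim s^3/l$. On the unit circle $\operatorname{Re}\frac2{1-z}=1$, so by (3.5), $\mathcal P_S(z)$ is the Hermitian part of $-\frac{2z}{1-z}(I-S)(I-zS)^{-1}$. Now (c) follows from (b). ∎

In the next three lemmas, the times $\xi_j$ are independent and uniform. We use one elementary variance bound. Let the kernel $K$ and the functions $y_j:[0,1]\to\mathcal H$ be deterministic and bounded. For $t\in\{\xi_1,\dots,\xi_s,1\}$,

$$E\Big\|\sum_jK(t,\xi_j)y_j(\xi_j)-\int_0^1K(t,t')\sum_jy_j(t')\,dt'\Big\|^2\le4\|K\|_\infty^2\sum_jE\|y_j(\xi_j)\|^2.\tag{3.6}$$

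Indeed, if $t=\xi_i$, then given $\xi_i$ the terms with $j\neq i$ are independent and centered. The remaining term has mean square at most $4\|K\|_\infty^2E\|y_i(\xi_i)\|^2$. If $t=1$, all terms are independent and centered.

The second lemma limits how strongly a fixed initial error can concentrate at one frequency.

**Lemma 3.2.** *For deterministic $x\in\mathcal H$ and $|z|=1$, $z\ne1$,*

$$E\langle\mathcal P_S(z)x,x\rangle\lesssim\frac{\sqrt s}{|1-z|}\|x\|^2 .$$

*Proof.* Put $\kappa=2/|1-z|\ge1$, $\lambda=\kappa\sqrt s$, $H=\sum_iP_i$, and $\eta=\Sigma^*x/(1-z)$. By (3.2) and (3.3), we must show that $E\|N(z)\eta\|^2\lesssim\lambda\|x\|^2$. For any trial vector $y\in\mathcal K$,

$$\|N(z)\eta\|\le\|y\|+2\|\eta-\Lambda(z)y\|.$$

It suffices to treat a unit vector $x$ in each of three spectral subspaces of $H$.

*Eigenvalues at most $\sqrt s/\kappa$.* Take $y=0$. Then $\|\eta\|^2\le\kappa^2\langle Hx,x\rangle\le\lambda$.

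*Eigenvalues in $(\sqrt s/\kappa,\lambda]$.* Take $y=\Sigma^*H^{-1}x$. Then $\Sigma y=x$, $\|y\|^2\le\kappa/\sqrt s$, and $\eta-\Lambda(z)y=\Sigma^*x-\Lambda(0)y$. By (3.6), this residual differs from $((1-\xi_i)P_ix)_i$ by a vector of mean square at most $4s\|y\|^2\le4\lambda$. Also $\sum_i\|P_ix\|^2\le\lambda$.

*Eigenvalues greater than $\lambda$.* Take

$$f(t)=e^{-tH/\lambda}(I-ze^{-H/\lambda})^{-1}x,\qquad y_j=\lambda^{-1}P_jf(\xi_j).$$

Then $E\|y\|^2=\lambda^{-2}\int_0^1\langle Hf,f\rangle\le\|f(0)\|^2/(2\lambda)\lesssim1/\lambda$. Since $\lambda^{-1}Hf=-f'$ and $f(0)-zf(1)=x$,

$$\int_0^1K_z(t,t')\lambda^{-1}Hf(t')\,dt'=\frac x{1-z}-f(t).$$

As $|K_z|=\kappa/2$, (3.6) shows that the residual differs from $\lambda y$ by a vector of mean square at most $s\kappa^2E\|y\|^2$. Its mean square is therefore $\lesssim(\lambda^2+s\kappa^2)/\lambda=2\lambda$. ∎

In the last two lemmas, $\mathcal K,\Sigma,\Lambda,N,D$ refer to the column projections. We split a forcing term into a part of bounded energy and a remainder, in the spirit of the resolvent decomposition of Kipnis and Varadhan [6].

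**Lemma 3.3.** *Fix $\theta\in(0,1]$, $t_0\in(0,1)$, and $v\in\mathcal H$. Put $r=e^{-\theta}$ and $\eta_j=\mathbf 1_{\xi_j\ge t_0}Q_jv$. There are random vectors $y,\varepsilon\in\mathcal K$ with $\eta=\Lambda(r)y+\varepsilon$ and*

$$E\operatorname{Re}\langle\Lambda(r)y,y\rangle\lesssim\|v\|^2,\qquad E\|\varepsilon\|^2\lesssim\sqrt s\,\|v\|^2 .$$

*Each $y_j$ is obtained from $v$ by right multiplication with a random matrix that does not depend on $v$.*

*Proof.* For $a>0$, let $\chi_a$ be the $1$-periodic function with

$$\chi_a(t)=\frac{e^{-at}}{1-e^{-a}}-\frac1a\qquad(0\le t<1).$$

It has mean zero and oscillation $1$, and its other Fourier coefficients are $(a+2\pi\mathrm il)^{-1}$, $l\ne0$. Hence, with $*$ denoting periodic convolution,

$$|\chi_a|\le1,\qquad\int_0^1\chi_a^2\le\frac1{2a},\qquad\chi_a-\chi_{a+\gamma}=\gamma\,\chi_a*\chi_{a+\gamma}\quad(\gamma\ge0).\tag{3.7}$$

The last identity holds everywhere, because both sides are continuous. Direct substitution gives

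$$r^{t}K_r(t,t')r^{-t'}=\theta^{-1}+\chi_\theta(t-t')\qquad(|t-t'|<1),\tag{3.8}$$

$$r^t\mathbf 1_{t\ge t_0}=\mu+r^{t_0}\chi_\theta(t-t_0)-r\chi_\theta(t)\qquad(0<t<1),$$

where $\mu=(r^{t_0}-r)/\theta\in[0,1]$.

Let $M=\sqrt s\,I+\theta^{-1}\Sigma^*\Sigma$ on $\mathcal K$. Let $G_{jl}$ be the blocks of $M^{-1}$, extended by zero to operators on $\mathcal H$. The operator $\Gamma=\sum_jG_{jj}$ is positive semidefinite. Using its spectral decomposition, define

$$f(t)=\big(r^{t_0}\chi_{\theta+\Gamma}(t-t_0)-r\chi_{\theta+\Gamma}(t)\big)v,\qquad b=\Gamma\,\chi_\theta*f .$$

By (3.7), $\int_0^1f=0$, $\int_0^1\langle\Gamma f,f\rangle\le2\|v\|^2$, $\|b(t)\|\le4\|v\|$ for all $t$, and

$$\mu v+f(t)+b(t)=r^t\mathbf 1_{t\ge t_0}v\qquad(0<t<1).\tag{3.9}$$

Define $w\in\mathcal K$ by $(Mw)_j=Q_j(\mu v+f(\xi_j))$. The vectors $f(\xi_j)$ are independent and centered, and $\|\Sigma M^{-1}\Sigma^*\|\le\theta$. Therefore

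$$\sqrt s\,E\|w\|^2+\theta^{-1}E\|\Sigma w\|^2=\mu^2\langle\Sigma M^{-1}\Sigma^*v,v\rangle+\int_0^1\langle\Gamma f,f\rangle\le3\|v\|^2.\tag{3.10}$$

Put $R(t)=\sum_j\chi_\theta(t-\xi_j)w_j-b(t)$. We claim that

$$E\|R(t)\|^2\lesssim E\|w\|^2\qquad\text{for }t\in\{\xi_1,\dots,\xi_s,1\}.\tag{3.11}$$

Use the orthogonal expansion $w_j=Ew_j+\sum_lG_{jl}f(\xi_l)$. The terms $Ew_j+G_{jj}f(\xi_j)$ are covered by (3.6), in which the integral equals $b(t)$. The remaining terms are $\chi_\theta(t-\xi_j)G_{jl}f(\xi_l)$ with $j\ne l$. Each is centered in $\xi_j$ and in $\xi_l$, except possibly in the variable serving as $t$. Two different unordered pairs $\{j,l\}$ have at least two indices in their symmetric difference, so one of these does not serve as $t$. Integrating out that variable shows that the corresponding terms are orthogonal. The remaining sum thus has mean square at most $2\sum_{j\ne l}E\|G_{jl}f(\xi_l)\|^2\le2E\|w\|^2$, which proves (3.11).

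Now set $y_j=r^{-\xi_j}w_j$ and $\varepsilon=\eta-\Lambda(r)y$. By (3.8), (3.9), and the definition of $w$,

$$r^{\xi_i}\varepsilon_i=\sqrt s\,w_i-Q_iR(\xi_i).$$

Since $r\ge1/e$, (3.10) and (3.11) give $E\|\varepsilon\|^2\lesssim sE\|w\|^2\lesssim\sqrt s\,\|v\|^2$. Taking $t=1$ in (3.8) gives

$$\frac r{1-r}\Sigma y=\theta^{-1}\Sigma w+b(1)+R(1),$$

so $\theta^{-1}E\|\Sigma y\|^2\lesssim\|v\|^2$. The energy bound follows from (3.1) and (3.10). Finally, every operator in the construction acts by right multiplication. ∎

Let $I-\Psi_i$ be the product of the column factors in positions $i,\dots,s$ of a sweep.

**Lemma 3.4.** *For each $\theta\in(0,1]$, there are deterministic positive semidefinite operators $W_\theta(z)$, defined for $|z|=1$, $z\ne1$, and commuting with all the $P_j$, such that $\|\oint_{|\omega|\le\pi\theta}W_\theta\|\lesssim\theta$ and*

$$E\langle\mathcal P_T(z)\Psi_iv,\Psi_iv\rangle\lesssim\sqrt s\,\|v\|^2+\langle W_\theta(z)v,v\rangle$$

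*for all $1\le i\le s$ and all deterministic $v\in\mathcal H$.*

*Proof.* For $0\le a\le b\le s$, let $\eta^{a,b}\in\mathcal K$ have component $Q_jv$ if block $j$ is in one of the positions $a+1,\dots,b$, and $0$ otherwise. The vector $w=\Lambda(0)^{-1}\eta^{i-1,s}$ lists the corrections of the partial sweep started from $v$ at position $i$. Thus $\|w\|\le\|v\|$ and $\Sigma w=\Psi_iv$. By (3.2),

$$zD(I-zT)^{-1}\Psi_iv=N(z)\big(\Lambda(z)-\Lambda(0)\big)w=w-N(z)\eta^{i-1,s}.\tag{3.12}$$

Moving the first block to the last position replaces $\Lambda(z)$ by $\Delta^{-1}\Lambda(z)\Delta$, where the unitary $\Delta$ multiplies that block's component by $z$. If $a\ge1$, then $\Delta$ fixes $\eta^{a,b}$. Since the order is uniform, $(E\|N(z)\eta^{a,b}\|^2)^{1/2}$ is therefore a function $\psi(b-a)$ of the length alone. The triangle inequality gives $\psi(b)\le\psi(a)+\psi(|b-a|)$ for all $a,b\in\{0,\dots,s\}$. Squaring and averaging over $a$, we obtain

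$$\psi(b)^2\le\frac6{s+1}\sum_{a=0}^s\psi(a)^2=6E\|N(z)\eta\|^2.\tag{3.13}$$

Here $\eta$ is as in Lemma 3.3, with $t_0$ now an independent uniform variable. The equality holds because the number of $\xi_j$ below $t_0$ is uniform on $\{0,\dots,s\}$ and independent of the order.

With $y$ from Lemma 3.3, define $W_\theta$ by

$$\langle W_\theta(z)v,v\rangle=E\|N(z)\Lambda(r)y\|^2 .$$

It acts by right multiplication, so it commutes with the $P_j$. The required pointwise estimate follows from (3.3), (3.12), (3.13), and $\|N(z)\varepsilon\|\le2\|\varepsilon\|$.

For $\eta'=\Lambda(r)y$, the function $2\operatorname{Re}\langle N(z)\eta',\eta'\rangle$ is bounded and harmonic in the disc. By (3.1), its boundary values are $\|N(z)\eta'\|^2$. Its value at $z=r$ is $2\operatorname{Re}\langle\Lambda(r)y,y\rangle$. The scalar Poisson kernel at $r$ is $\gtrsim1/\theta$ for $|\omega|\le\pi\theta$. Poisson's formula and Lemma 3.3 now give the integral estimate. ∎

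**Theorem 3.5.** *Let (1.1) be consistent, and let there be $s\ge2$ row blocks and $s$ column blocks, of arbitrary sizes and conditioning. Start (2.1) from zero. Then, for all $k\ge0$:*

*(a) every cyclic iteration satisfies $\mathrm{RSE}_k\le9s$;*

*(b) the iteration shuffled once satisfies $E[\mathrm{RSE}_k^2]\lesssim s^{3/2}\log^3s$.*

*Proof.* Normalize $\|g_0\|=1$, and let $D$ again refer to the rows. By (2.4), $\|d_k\|^2\le\|d_{Ls}\|^2+s$ for $L=\lfloor k/s\rfloor$, and $\|d_k\|^2\le2s$ if $L\le1$. We may therefore assume $L\ge2$ and estimate $h_{Ls}$.

Write $u_{l,i}=u_{ls+i-1}$. Up to their order, $u_{l,1},\dots,u_{l,s}$ are the components of $DS^lg_0$. By (2.4), $h_{Ls}=h'-h''$, where

$$h'=\sum_{l<L}T^{L-1-l}(I-S)S^lg_0,\qquad h''=\sum_{l<L}T^{L-1-l}\sum_{i=1}^s\Psi_iu_{l,i}.$$

*Step 1: the term $h'$.* By (3.3),

$$h'=\oint\bar z^{L-1}\mathcal P_T(z)(I-z^LS^L)(I-S)(I-zS)^{-1}g_0 .$$

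Since $\mathcal P_T(z)$ commutes with $S$, (3.4) gives

$$\|h'\|^2\le4\oint\big\|(I-S)(I-zS)^{-1}\mathcal P_T(z)^{1/2}g_0\big\|^2 .$$

Now $\oint\|\mathcal P_T^{1/2}g_0\|^2=1$, so Lemma 3.1(b) yields $\|h'\|\le4s+4$. For the shuffled iteration, condition on the column order. Lemmas 3.1(a) and 3.2 then yield $E\|h'\|^2\lesssim s^{3/2}$.

*Step 2: proof of (a).* Let $Q_{(j)}$ be the column projection in position $j$. Then $\Psi_i=\sum_{j\ge i}(I-Q_{(s)})\cdots(I-Q_{(j+1)})Q_{(j)}$. Hence $h''$ results from starting at $x=0$ and applying

$$x\mapsto(I-Q_{(j)})x+Q_{(j)}\sum_{i\le j}u_{l,i}$$

at step $j$ of sweep $l$. The two summands are orthogonal, so $\|h''\|^2\le s^2\sum_{l,i}\|u_{l,i}\|^2\le s^2$. Consequently $\|d_k\|\le5s+5+\sqrt s\le9s$.

*Step 3: frequency bands for $h''$.* Put $L_1=\lfloor L/2\rfloor$, $J_1=\{0,\dots,L_1-1\}$, and $J_2=\{L_1,\dots,L-1\}$. For $J\in\{J_1,J_2\}$, let

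$$\Phi_J(z)=\sum_{l\in J}z^lDS^l,\qquad\phi_J(z)=\sum_{i=1}^s\Psi_i\sum_{l\in J}z^lu_{l,i}.$$

By (3.3),

$$h''=T^{L-L_1}\oint\bar z^{L_1-1}\mathcal P_T\phi_{J_1}+\oint\bar z^{L-1}\mathcal P_T\phi_{J_2}.\tag{3.14}$$

Divide the circle into $\Omega_0=\{|\omega|\le1/L\}$ and the nonempty sets $\Omega_\nu=\{2^{\nu-1}/L<|\omega|\le2^\nu/L\}$, $\nu\ge1$. Define

$$\mathcal E_\nu(J)=E\oint_{\Omega_\nu}\langle\mathcal P_T\phi_J,\phi_J\rangle,\quad a_\nu(J)=E\oint_{\Omega_\nu}\|\Phi_Jg_0\|^2,\quad b_\nu(J)=\sup_{z\in\Omega_\nu,\ \|x\|=1}E\|\Phi_J(z)x\|^2 .$$

Parseval's identity gives $\sum_\nu a_\nu(J)\le1$.

Apply the Cauchy–Schwarz inequality to the $s$ summands of $\phi_J$. Then condition on the row order and use Lemma 3.4 with $\theta=\min\{1,2^\nu/L\}$. Since $W_\theta$ does not depend on $i$ and commutes with the row projections,

$$\mathcal E_\nu(J)\lesssim s^{3/2}a_\nu(J)+s\,E\oint_{\Omega_\nu}\|\Phi_JW_\theta^{1/2}g_0\|^2\lesssim s^{3/2}a_\nu(J)+s\,b_\nu(J)\frac{2^\nu}L.\tag{3.15}$$

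We next bound $b_\nu(J)$. From $\sum_l\|DS^lx\|^2=\|x\|^2$ we get $b_0(J)\le L$. The function $\Phi_J(z)x$ is the convolution of $D(I-zS)^{-1}x$ with $\sum_{l\in J}z^l$. Let $\varrho$ be the distance between $\omega$ and $\omega'$ on the circle. For $\|x\|=1$, Lemma 3.2 and Minkowski's inequality give

$$\big(E\|\Phi_J(z)x\|^2\big)^{1/2}\lesssim s^{1/4}\int_{-\pi}^\pi\frac{\min\{L,1/\varrho\}}{|\omega'|^{1/2}}\,d\omega'\lesssim\frac{s^{1/4}\log(2+L|\omega|)}{|\omega|^{1/2}}.$$

For the last step, note that $|\omega'|\ge|\omega|/2$ when $\varrho\le|\omega|/2$, while $\varrho\ge(|\omega|+|\omega'|)/5$ otherwise. Thus $b_\nu(J)\lesssim\sqrt s\,(\nu+1)^2L2^{-\nu}$, and

$$\mathcal E_\nu(J)\lesssim s^{3/2}(\nu+1)^2\qquad(\nu\ge0).\tag{3.16}$$

*Step 4: summation.* Let $\nu_0=\lceil8\log_2s\rceil$. By (3.4) and (3.16), the union of the bands $\nu\le\nu_0$ contributes to each term of (3.14) a vector of mean square $\lesssim s^{3/2}\log^3s$.

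Consider the bands $\nu>\nu_0$ in the first term. Apply (3.4) with the test vector $(T^*)^{L-L_1}x$, $\|x\|=1$, and use Lemma 3.1(c) for $T$. The contribution of $\Omega_\nu$ has mean square $\lesssim s^42^{-\nu}\mathcal E_\nu(J_1)$. By (3.16), the square roots of these bounds have sum $\lesssim1$.

For the second term, $\Phi_{J_2}(z)=D(I-zS)^{-1}(z^{L_1}S^{L_1}-z^LS^L)$. Lemma 3.1(c) gives $b_\nu(J_2)\lesssim s^4L4^{-\nu}$. By (3.4) and (3.15), the bands $\nu>\nu_0$ contribute a mean square

$$\lesssim s^{3/2}+s^5\sum_{\nu>\nu_0}2^{-\nu}\lesssim s^{3/2}.$$

Hence $E\|h''\|^2\lesssim s^{3/2}\log^3s$. Together with Step 1, this proves (b). ∎

## 4. Extremal examples

The first example shows that Theorem 3.5(a) is sharp up to a constant factor.

**Example 4.1.** Let $s\ge3$ and $\vartheta=\pi/s$, and put

$$a_k=(\cos k\vartheta,\ \sin k\vartheta)^T,\qquad v_k=(-\sin k\vartheta,\ \cos k\vartheta)^T .$$

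Let $A$ have rows $a_1^T,\dots,a_s^T$, let $B=A^T$, and let $F=Av_0v_0^TB$. Since $A^TA=\frac s2I$, both matrices have condition number $1$, and $X^*=v_0v_0^T$. Sweep through single rows and columns in their natural order.

We have $v_{k-1}^Tv_k=\cos\vartheta$ and $v_{k-1}^Ta_k=\sin\vartheta$. Induction in (2.3) and (2.4) gives

$$g_k=\cos^k\!\vartheta\;v_kv_0^T,\qquad h_k=\cos^{k-1}\!\vartheta\,\sin\vartheta\,\Big(\sum_{l=1}^k\cos(l\vartheta)\,a_l\Big)v_k^T .$$

If $s$ divides $k$, the sum equals $(k/2,0)^T$ and $v_k=\pm v_0$. Therefore

$$\mathrm{RSE}_k^2=\cos^{2k}\!\vartheta\,\Big(1+\frac{k^2}4\tan^2\vartheta\Big).$$

At the multiple $k$ of $s$ nearest to $2/\vartheta^2$, we obtain $\mathrm{RSE}_k\sim s/(e\pi)$ as $s\to\infty$.

This resonance depends on the order of the rows. In the next example, all orders have the same natural frequencies. One exceptional row lets a fixed right-hand side excite the resonant mode.

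**Example 4.2.** Let $\tau\ge1$ be any block size, $m=q=s\tau$, and $n=p=m+1$. Let $e_0,\dots,e_m$ be the coordinate vectors of $\mathbb R^{m+1}$, and put

$$w_1=\sqrt s-1+\frac1\tau,\qquad w_2=\dots=w_m=\frac1\tau,\qquad c=\frac{s+\sqrt s-1}s .$$

For $1\le i\le m$, define

$$A_{i,:}=\big(e_0-w_i^{-1/2}e_i\big)^T,\qquad B_{:,i}=e_0-(\tau/c)^{1/2}e_i,\qquad F=Ae_1e_0^TB .$$

**Theorem 4.3.** *In Example 4.2, choose the row and column partitions into $s$ blocks of size $\tau$, and the two sweep orders, according to any joint distribution. Deterministic choices are allowed. Then the cyclic iteration started from zero satisfies*

$$\sup_kE[\mathrm{RSE}_k^2]\ge(1-o(1))\frac{s^{3/2}}{144\pi^2}\qquad(s\to\infty),$$

*where the $o(1)$ term depends only on $s$.*

*Proof.* Fix the partitions and orders, and number the blocks in the order of their use. The weights $c_j=\sum_{i\in U_j}w_i$ equal $1$, except that $c_{j_*}=\sqrt s$ for the block containing row $1$. Use (2.3) with $\widehat X=e_1e_0^T$. Then $g_k=x_ke_0^T$ with $x_0=e_1$. Put $y_k=d_k^Te_0=-(X^{(k)})^Te_0$.

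A row step with block $U_j$ preserves $x(0)+\sum_{i\in U_j}w_i^{1/2}x(i)$. It makes $x(0)$ and all $w_i^{-1/2}x(i)$, $i\in U_j$, equal, and it leaves the other coordinates unchanged. Let $\alpha_{l,j}$ be this common value in sweep $l\ge0$.

The following column step preserves $y(0)+(c/\tau)^{1/2}\sum_{i\in V_j}y(i)$ and changes only the coordinates in this sum. It makes all $(\tau/c)^{1/2}y(i)$, $i\in V_j$, equal to a value $\beta_{l,j}$, with $y(0)=\beta_{l,j}+\alpha_{l,j}$. Hence

$$
\begin{aligned}
(1+c_j)\alpha_{l,j}&=\alpha_{l,j-1}+c_j\alpha_{l-1,j}+\sqrt{w_1}\,\mathbf 1_{l=0,\,j=j_*},\\
(1+c)\beta_{l,j}+\alpha_{l,j}&=\beta_{l,j-1}+\alpha_{l,j-1}+c\beta_{l-1,j}.
\end{aligned}
$$

Here the index $(l,0)$ means $(l-1,s)$, and all values with $l=-1$ are zero. Moreover,

$$\|X^{((l+1)s)}\|_F^2\ge\|y_{(l+1)s}\|^2\ge c\sum_{j=1}^s\beta_{l,j}^2.\tag{4.1}$$

For $|z|<1$, the series $\alpha_j=\sum_lz^l\alpha_{l,j}$ and $\beta_j=\sum_lz^l\beta_{l,j}$ converge by (2.4). With $\delta=1-z$, they satisfy $\alpha_0=z\alpha_s$, $\beta_0=z\beta_s$, and

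$$(1+c_j\delta)\alpha_j=\alpha_{j-1}+\sqrt{w_1}\,\mathbf 1_{j=j_*},\qquad(1+c\delta)\beta_j=\beta_{j-1}+\alpha_{j-1}-\alpha_j.\tag{4.2}$$

Put $\Pi_j=\prod_{i\le j}(1+c_i\delta)$ and $\Pi'_j=(1+c\delta)^j$. Solving (4.2) gives

$$\Pi_j\alpha_j=\alpha_0+\sqrt{w_1}\,\Pi_{j_*-1}\mathbf 1_{j\ge j_*},\qquad\Pi'_j\beta_j=\beta_0+\sum_{i\le j}\Pi'_{i-1}(\alpha_{i-1}-\alpha_i).\tag{4.3}$$

Now choose

$$\omega=\frac{2\pi}{s+\sqrt s},\qquad\delta=\omega^2+\mathrm i\omega .$$

This choice does not depend on the partitions or the orders. Since $|z|^2=1-\omega^2+\omega^4$, we have $1-|z|\sim2\pi^2/s^2$. All the estimates below are uniform in $j$, $j_*$, and $\tau$.

We have $1+\sum_jc_j=1+sc=s+\sqrt s$, $\sum_jc_j^2=2s-1$, and $\sum_jc_j^3=O(s^{3/2})$. Expanding the logarithms of the factors gives

$$
\begin{aligned}
\log(\Pi_s/z)&=(s+\sqrt s)\delta-\tfrac12(2s-2)\delta^2+O(s^{-3/2})=2\pi\mathrm i+\frac{8\pi^2+o(1)}s,\\
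\log(\Pi'_s/z)&=(s+\sqrt s)\delta-\tfrac12(sc^2-1)\delta^2+O(s^{-2})=2\pi\mathrm i+\frac{6\pi^2+o(1)}s .
\end{aligned}
$$

The same expansion shows that $\Pi_j$ and $\Pi'_j$ both equal $e^{2\pi\mathrm ij/s}(1+o(1))$.

For $j=s$, the first identity in (4.3) reads $(\Pi_s/z-1)\alpha_0=\sqrt{w_1}\,\Pi_{j_*-1}$. Since $w_1\sim\sqrt s$, it follows that

$$|\alpha_0|\sim\frac{s^{5/4}}{8\pi^2},\qquad\alpha_j=\alpha_0\,e^{-2\pi\mathrm ij/s}(1+o(1)).$$

By (4.2), $\alpha_{i-1}-\alpha_i=c_i\delta\alpha_i-\sqrt{w_1}\,\mathbf 1_{i=j_*}$. The phases of $\Pi'_{i-1}$ and $\alpha_i$ cancel, so

$$\sum_{i\le j}\Pi'_{i-1}(\alpha_{i-1}-\alpha_i)=\alpha_0\Big(\frac{2\pi\mathrm ij}s+o(1)\Big).$$

Use the second identity in (4.3), first with $j=s$ and then with general $j$. It yields

$$|\beta_j|\sim|\beta_0|\sim\frac{2\pi|\alpha_0|\,s}{6\pi^2}\sim\frac{s^{9/4}}{24\pi^3}.$$

By (4.1) and Minkowski's inequality,

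$$(1-|z|)\sum_{l\ge0}|z|^l\,\|X^{((l+1)s)}\|_F\ge(1-|z|)\Big(c\sum_{j=1}^s|\beta_j|^2\Big)^{1/2}\sim\frac{s^{3/4}}{12\pi}.$$

The weights $(1-|z|)|z|^l$ are deterministic and sum to $1$. Also $\|X^*\|_F\le\|\widehat X\|_F=1$, so $\mathrm{RSE}_k\ge\|X^{(k)}\|_F-1$. Taking expectations gives $\sup_kE[\mathrm{RSE}_k]\ge(1-o(1))s^{3/4}/(12\pi)$. Jensen's inequality completes the proof. ∎

**Remark 4.4.** Take $\tau=1$ in Example 4.2. Then $\alpha_B=\beta_B=1+1/c$ are valid bounds in Theorem 2.1, and $\sigma_{\max}^2(B)/\sigma_{\min}^2(B)=s+\sqrt s$. Summing a geometric series shows that the right-hand side of (2.2) never exceeds $1+s+\sqrt s$. For large $s$, every cyclic order therefore exceeds even the maximum of that bound over $k$, by a factor of order at least $\sqrt s$. On the same equation, ARBK satisfies $E[\mathrm{RSE}_k^2]\le5$ at every step.

**Remark 4.5.** The distribution in Theorem 4.3 may depend on $A$, $B$, and $F$, and it may couple the two orders. Together with Theorem 3.5(b), this gives

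$$s^{3/2}\ \lesssim\ \sup_{\text{equations, partitions}}\ \ \inf_{\text{law of }(\pi_1,\pi_2)}\ \ \sup_k\,E[\mathrm{RSE}_k^2]\ \lesssim\ s^{3/2}\log^3s .$$

Thus one uniform shuffle, which ignores the data, is worst-case optimal among cyclic rules up to the logarithmic factor.

## 5. Conclusions

For a single linear system, the order of the Kaczmarz steps affects the speed of convergence, but the error never grows. In the alternating method for $AXB=F$, fresh sampling is also what keeps the mean square error bounded independently of the number of blocks. With $s$ blocks on each side, cyclic sweeps amplify the squared error by $\Theta(s^2)$ in the worst case, and the best randomized choice of the orders reduces this only to $s^{3/2+o(1)}$.

We have not determined whether any part of the factor $\log^3s$ is necessary. We also leave open the cases in which the numbers of row and column blocks differ, or the orders are reshuffled after every sweep.
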